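# Uncovering Causality from the Hawkes Integrated Covariance Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated covariance of a multivariate Hawkes process fixes the matrix of integrated kernels only up to an orthogonal matrix, which is why cumulant matching turns to the third order. We ask how much of this ambiguity survives the constraint that kernels are nonnegative, and show that often none of it does. For acyclic networks we give an exact graphical criterion. For networks with feedback we give a dimension-free sufficient condition that does not require weak coupling. For random networks with $d$ nodes and mean in-degree $k$, identification has a sharp threshold at $k=\log d+\log\log d$ and persists for all larger $k=o(d/\log^2 d)$. In each case uniqueness holds among *all* stable nonnegative matrices, which need not be sparse, acyclic or generic. This yields a consistent estimator that uses no third-order statistics.

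## 1 Introduction

Hawkes processes are a standard tool for inferring who influences whom from event data, in social networks, order books or neural recordings. A $d$-dimensional Hawkes process (Hawkes, 1971) has intensities

$$\lambda^i_t=\mu_i+\sum_{j=1}^d\int_{-\infty}^t\phi_{ij}(t-u)\,dN^j_u ,$$

with baselines $\mu_i>0$ and kernels $\phi_{ij}\ge0$. Its causal structure is carried by the matrix $G$ with entries $G_{ij}=\int\phi_{ij}$. We assume that $G$ lies in the set $\mathcal G$ of nonnegative matrices with spectral radius below one, and that $N$ is stationary. The mean intensity and the integrated covariance are then

$$\Lambda=R\mu,\qquad C=RLR^\top,\qquad\text{where } R=(I-G)^{-1},\quad L=\operatorname{diag}(\Lambda). \tag{1}$$

Achab et al. (2018) introduced the NPHC method, which estimates $G$ from integrated cumulants without estimating the kernels. They observe that (1) leaves an orthogonal matrix undetermined, conclude that $C$ carries no directional information, and add the third cumulant. Recent work on identification also relies on the third order (Jung and Lee, 2026).

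Existing ways of removing the orthogonal matrix at second order restrict or rank the candidate networks. Pernice and Rotter (2013) and Schiefer et al. (2018) search numerically for the solution of least $\ell^1$ norm. For linear structural equation models, whose covariance has the same form, Ghassami et al. (2020) and Ng et al. (2023) obtain guarantees by preferring sparse models. Peters and Bühlmann (2014) and Loh and Bühlmann (2014) combine acyclicity with knowledge of the noise variances up to scale. Mogensen (2023) identifies Hawkes parameters from $C$ when a valid instrument is known. Closest to us, Lodhia et al. (2023) study acyclic Gaussian models with nonnegative coefficients, describe their Markov equivalence, and recover a compatible ordering.

We ask whether any such addition is needed. The model already imposes $G\ge0$, so every absent edge is an active constraint on the orthogonal matrix. **When do these constraints alone determine $G$?**

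The mechanism behind our answers is simple. Suppose that $p$ and $m$ both excite $i$ and are nearly uncorrelated. Reversing part of the edge $p\to i$ opens a path from $m$ to $p$, and without inhibition nothing can cancel the correlation that this path creates. In dense networks this local signal is too weak, and a Perron eigenvector argument takes its place. Nonnegativity is known to force uniqueness in underdetermined *linear* systems (Bruckstein et al., 2008; Donoho and Tanner, 2010), and our results are a quadratic counterpart. Rigidity under sign constraints has also been studied for nonnegative matrix factorization (Krone and Kubjas, 2021).

Section 2 states the deterministic results and the consistency theorem. Section 3 treats random networks. Section 4 contains the proofs, and Section 5 concludes.

## 2 Identification from the integrated covariance

Inequalities and absolute values of matrices are entrywise, and $\odot$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and the maximum of the absolute entries.

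### 2.1 Branching structure and witnesses

For $G'\in\mathcal G$ put $C(G',L)=(I-G')^{-1}L(I-G')^{-\top}$. We call the network **rigid** if $G$ is the only $G'\in\mathcal G$ with $C(G',L)=C$. Every Hawkes process with the same $(\Lambda,C)$ then has the same $G$ and $\mu$.

We draw an edge $p\to i$ when $p\ne i$ and $G_{ip}>0$, and write $\mathrm{pa}(i)$ for the set of parents of $i$. Self-excitation is allowed throughout and does not count as an edge. A **witness** of the edge $p\to i$ is a parent $m\neq p$ of $i$ that is not a parent of $p$.

### 2.2 Acyclic networks

**Theorem 2.1.**

*(a) Suppose that all $G_{ii}>0$ and that some edge $p\to i$ has no witness. Then there is a continuum of Hawkes processes with the same $(\Lambda,C)$ and distinct matrices $G'$, all containing the edge $i\to p$.*

*(b) If the graph is acyclic and every edge has a witness, then the network is rigid.*

Thus an acyclic network of self-exciting nodes is rigid if and only if every edge has a witness, whatever its weights. For example, $1\to3\leftarrow2$ is rigid and $1\to2\to3$ is not. If all entries of $G$ are positive, no edge has a witness, in agreement with the dimension count behind NPHC.

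### 2.3 Networks with feedback

With feedback, witnesses alone are not enough. On $\mathbb Z/7\mathbb Z$, give each node $i$ the parents $i-1$ and $i-3$, with constant weights and baselines. Every edge has a witness, but $G$ is circulant, so $G^\top\ne G$ gives the same $(\Lambda,C)$.

It suffices, however, that each edge $p\to i$ have a witness that is weakly correlated with $p$. To state this, we normalize:

$$D=\operatorname{diag}\Big(\frac{1-G_{ii}}{\sqrt{\Lambda_i}}\Big),\qquad \Sigma=DCD,\qquad F_{ij}=\sqrt{\frac{\Lambda_j}{\Lambda_i}}\,\frac{G_{ij}}{1-G_{jj}}\,\mathbf 1_{i\neq j}.$$

**Theorem 2.2.** *Let $\varepsilon\geq0$ and $M\ge1$ satisfy $10\,\varepsilon M^{3/2}<1$. Suppose that every edge $p\to i$ has a witness $m$ with*

$$\Sigma_{pm}\le(F_{pi}+\varepsilon F_{ip})F_{im},\qquad (\Sigma^5)_{pm}\le M F_{ip}F_{im}. \tag{2}$$

*Then the network is rigid.*

The term $F_{pi}$ allows for reciprocal edges. The following consequence holds arbitrarily close to criticality.

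**Corollary 2.3.** *For all $r<1$ and $w>0$ there is an integer $\ell$, independent of $d$, with the following property. Suppose that $\|F\|\le r$ and that the nonzero entries of $F$ are at least $w$. Suppose also that there are no reciprocal edges and, ignoring directions, no cycles of length at most $\ell$. If no node has exactly one parent, the network is rigid.*

### 2.4 Theoretical guarantee: consistency

Divide the observation interval $[0,T]$ into blocks of length $H$. Let $\widehat\Lambda=N_T/T$ and $\widehat L=\operatorname{diag}(\widehat\Lambda)$. Let $\widehat C$ be the empirical covariance of the block counts, divided by $H$. Define

$$\widehat G\in\operatorname*{argmin}_{G'\in\mathcal G}\ \|C(G',\widehat L)-\widehat C\|.$$

Let $c_{ij}$ be the covariance densities of $N$, and put $b(H)=\sum_{i,j}\int\min(1,|u|/H)\,c_{ij}(u)\,du$. This tends to zero as $H\to\infty$.

**Theorem 2.4.** *If the network is rigid, $H\to\infty$ and $H/T\to0$, then $\widehat G\to G$ in probability. Under the hypotheses of Theorem 2.1(b) or Theorem 2.2,*

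$$\|\widehat G-G\|=O_{\mathbb P}\big(\sqrt{H/T}+b(H)\big).$$

By comparison, the consistency theorem for NPHC assumes identifiability and requires $H^2/T\to0$.

## 3 Random networks

Fix a self-excitation $s>0$, a common baseline, and a law on a compact subset of $(0,\infty)$ with mean $\bar w<1-s$. For each unordered pair of nodes, make three choices, all independently: choose a uniform direction, draw a weight $w$ from this law, and keep the pair with probability $q=2k/d$. Set $G_{ij}=w/k$ if the pair is kept and directed from $j$ to $i$. Set $G_{ii}=s$, and let all other entries be zero. The mean in-degree is asymptotic to $k$, and the branching ratio $s+\bar w$ can be arbitrarily close to one.

**Theorem 3.1.** *Let $d\to\infty$ with*

$$k-\log d-\log\log d\to\gamma\in(-\infty,+\infty],\qquad k=o(d/\log^2d).$$

*With probability tending to one, $G\in\mathcal G$, and the network is rigid if and only if no node has exactly one parent. Consequently,*

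$$\mathbb P(\text{the network is rigid})\longrightarrow\exp(-e^{-\gamma}).$$

Above the threshold, the $d(d+1)/2$ entries of $C$, together with $\Lambda$, therefore determine all $d^2$ entries of $G$. This remains true when the number of edges is within a polylogarithmic factor of $d^2$.

## 4 Technical details

### 4.1 Reduction to M-matrices

An *M-matrix* is an invertible matrix with nonpositive off-diagonal entries and a nonnegative inverse. We use two standard facts (Berman and Plemmons, 1994, Chapter 6). For $A\ge0$, the matrix $I-A$ is an M-matrix if and only if $A\in\mathcal G$. Principal submatrices of M-matrices are M-matrices.

Put $B=L^{-1/2}(I-G)D^{-1}=I-F$. This is an M-matrix, and

$$X:=B^{-1}=\sum_{n\ge0}F^n,\qquad \Sigma=XX^\top .$$

In particular $\Sigma\ge X\ge I+F$, and $\Sigma_{pm}\ge X_{pm}+X_{mp}$ for $p\ne m$.

Call an M-matrix $B'$ a *competitor* if $B'^\top B'=B^\top B$. Each $G'\in\mathcal G$ with $C(G',L)=C$ gives the competitor $L^{-1/2}(I-G')D^{-1}$. To prove rigidity, it therefore suffices to show that $B$ is the only competitor. For a competitor, write $X'=B'^{-1}\ge0$ and $O=B'X$. Then $O$ is orthogonal and

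$$B'=OB,\qquad X'=XO^\top,\qquad X'X'^\top=\Sigma .$$

### 4.2 Proof of Theorem 2.1

**(a)** We use a Givens rotation, as in Ghassami et al. (2020), and keep track of signs. For small $\alpha>0$, replace rows $B_p$ and $B_i$ of $B$ by

$$B'_p=\cos\alpha\,B_p-\sin\alpha\,B_i,\qquad B'_i=\sin\alpha\,B_p+\cos\alpha\,B_i .$$

Then $B'_{pi}<0$ and $B'_{ip}=\sin\alpha-F_{ip}\cos\alpha<0$. For $j\notin\{p,i\}$ we have $B'_{ij}\le0$. We also have $B'_{pj}=F_{ij}\sin\alpha-F_{pj}\cos\alpha\le0$, because $F_{ij}>0$ implies $F_{pj}>0$.

Hence $G'=I-L^{1/2}B'D$ is nonnegative off the diagonal. By continuity its diagonal is positive, its spectral radius is below one, and $\mu'=(I-G')\Lambda>0$. By (1), the pair $(G',\mu')$ has the same $(\Lambda,C)$.

**(b)** Number the nodes so that parents precede children.

*Claim.* Let $o$ be a row vector with $o_j=0$ for $j<p$ and $(oB)_j\le0$ for $j\notin\mathrm{pa}(p)\cup\{p\}$. If $o$ has a nonzero entry after position $p$, then the first such entry $o_i$ is negative, and $X_{ip}=0$.

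Indeed, for $j>p$ we have $o_j\le\sum_{c>j}o_cF_{cj}$, so $o_j\le0$ by downward induction. If $i$ had a parent $m\notin\mathrm{pa}(p)\cup\{p\}$, then

$$0=o_m\le\sum_co_cF_{cm}\le o_iF_{im}<0 .$$

So $\mathrm{pa}(i)\subseteq\mathrm{pa}(p)\cup\{p\}$. Since every edge has a witness, $p$ is not a parent of $i$. All parents of $i$ therefore precede $p$, and $X_{ip}=0$. This proves the claim.

Take a competitor, and suppose that the first $p-1$ rows of $O$ are those of $I$. By orthogonality, the claim applies to row $p$ of $O$. A nonzero entry after position $p$ would give $X'_{ip}=\sum_jX_{ij}O_{pj}=O_{pi}<0$, which is impossible. Hence $O_{pp}=\pm1$, and $O_{pp}=X'_{pp}\ge0$. By induction $O=I$. ∎

### 4.3 Proof of Theorem 2.2 and Corollary 2.3

We start with a maximum principle.

**Lemma 4.1.** *Suppose that $Z_{ii}\le0$ for all $i$, and that $(ZB)_{ij}\le0$ whenever $j\notin\mathrm{pa}(i)\cup\{i\}$. Put $t=\max\big(0,\max_{p\to i}Z_{ip}/X_{ip}\big)$. Then $Z\le tX$. If $t>0$ is attained at an edge $p\to i$ with witness $m$, then*

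$$t\,\big[(F_{ip}+F_{pi})F_{im}-\Sigma_{pm}\big]\le\big(|Z+Z^\top|\,\Sigma\big)_{pm}. \tag{3}$$

*Proof.* Let $h$ be row $i$ of $Z-tX$, and let $U$ be the complement of $\mathrm{pa}(i)\cup\{i\}$. Then $h\le0$ outside $U$ and $hB\le0$ on $U$. So $h_UB_{UU}\le0$, and multiplying by $B_{UU}^{-1}\ge0$ gives $h_U\le0$. Thus $Z\le tX$.

Since $m$ is a witness, $(ZB)_{pm}\le0$. Therefore

$$Z_{pm}\le Z_{pi}F_{im}+t\sum_{c\ne i}X_{pc}F_{cm}\le Z_{pi}F_{im}+t(X_{pm}-F_{pi}F_{im}).$$

With $Q=|Z+Z^\top|$, we have $Z_{pm}\ge-tX_{mp}-Q_{pm}$ and $Z_{pi}\le-tF_{ip}+Q_{pi}$. Substituting these gives (3), because $X_{pm}+X_{mp}\le\Sigma_{pm}$ and $Q_{pm}+Q_{pi}F_{im}\le(Q\Sigma)_{pm}$. ∎

**Proof of Theorem 2.2.** Take a competitor. The lemma applies to $Z=O-I$, since $ZB=B'-B$.

*Step 1: $t\le\varepsilon\sqrt M<1$.* Suppose that $t>0$ is attained at $p\to i$, and choose $m$ as in (2). The Schur complement of $X'_{ii}$ in $X'$ is the inverse of a principal submatrix of $B'$, so it is nonnegative. This gives the classical path-product inequality $X'_{pi}X'_{ij}\le X'_{ii}X'_{pj}$. Multiplying by $X'_{mj}$ and summing over $j$, we get $X'_{pi}\Sigma_{im}\le X'_{ii}\Sigma_{pm}$. Since $O^\top=BX'$,

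$$tF_{ip}\le O_{ip}\le X'_{pi}-F_{pi}X'_{ii}\le X'_{ii}\Big(\frac{\Sigma_{pm}}{F_{im}}-F_{pi}\Big)\le\varepsilon X'_{ii}F_{ip}.$$

Finally $(X'_{ii})^2\le\Sigma_{ii}\le M$, because $(\Sigma^5)_{pm}\ge F_{ip}\Sigma_{ii}F_{im}$.

*Step 2: $|Z|\le3t\Sigma^2$.* Put $E=tX-Z\ge0$. From $X'=XO^\top$ we get $X'=X+t\Sigma-XE^\top\le2\Sigma$. From $X=X'O$ we get $X-X'\le tX'X$. Hence

$$E^\top\le XE^\top=t\Sigma+X-X'\le t\Sigma+2t\Sigma^2\le3t\Sigma^2 .$$

Since $-E\le Z\le tX$, the bound follows.

*Step 3: $t=0$.* Orthogonality gives $Z+Z^\top=-ZZ^\top$, so $|Z+Z^\top|\le9t^2\Sigma^4$. If $t>0$, then (2) and (3) give $1-\varepsilon\le9tM\le9\varepsilon M^{3/2}$, contrary to the hypothesis. So $t=0$, and $Z=0$ by Step 2. ∎

**Proof of Corollary 2.3.** For $\ell\ge3$, any other parent $m$ of $i$ is a witness of $p\to i$. We have $\Sigma=\sum_{a,b\geq 0}F^a(F^\top)^b$. A term with nonzero $(p,m)$ entry and minimal $a+b$ gives a path of length $a+b$ between $p$ and $m$ that differs from $p\to i\leftarrow m$. Hence $a+b>\ell-2$, and

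$$\Sigma_{pm}\le\sum_{n>\ell-2}(n+1)r^n .$$

Theorem 2.2 applies with $M=(1-r)^{-10}w^{-2}$ once $\ell$ is large. ∎

### 4.4 Proof of Theorem 2.4

The reduced cumulant measures of $N$ are nonnegative and finite (Jovanović et al., 2015). The centered block counts divided by $\sqrt H$ therefore have summable covariances and fourth cumulants, uniformly in $H\ge1$. Their covariance matrix differs from $C$ by $O(b(H))$. Chebyshev's inequality gives

$$\delta:=\|\widehat C-C\|+\|\widehat\Lambda-\Lambda\|=O_{\mathbb P}\big(\sqrt{H/T}+b(H)\big).$$

The sets $\{G'\in\mathcal G:\|(I-G')^{-1}\|\le a\}$ are compact, because $0\le G'\le(I-G')^{-1}$ and nonnegativity of the inverse passes to limits. So for small $\delta$, a minimizer $\widehat G$ exists and lies in a fixed compact set. Comparing its loss with that of $G$ gives $\|C(\widehat G,L)-C\|=O(\delta)$. Rigidity and compactness now give consistency.

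For the rate, it suffices to show that $\|G'-G\|=O(\|C(G',L)-C\|)$ for $G'\in\mathcal G$ near $G$. Suppose that this fails along a sequence $G_n\to G$, and put $B_n=L^{-1/2}(I-G_n)D^{-1}$. Any limit point $Z$ of $(B_nX-I)/\|B_nX-I\|$ is nonzero and antisymmetric, and satisfies the hypotheses of Lemma 4.1.

Under the hypotheses of Theorem 2.2, inequality (3) forces $t=0$. Then $Z\le0$, so $Z=0$, a contradiction. Under those of Theorem 2.1(b), apply the claim of Section 4.2 to the first nonzero row $p$ of $Z$. It gives an index $i$ with $Z_{ip}=-Z_{pi}>0$ and $X_{ip}=0$, which contradicts $Z\le tX$. ∎

### 4.5 Proof of Theorem 3.1

#### 4.5.1 Notations and preliminary bounds

All bounds below hold with probability tending to one. The symbols $\lesssim$, $O(\cdot)$ and $o(\cdot)$ are uniform over nodes and competitors. Besides the scalar Bernstein inequality and union bounds, we use two results.

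**(N)** (Bandeira and van Handel, 2016.) Suppose that a $d\times d$ matrix has independent centered entries bounded by $b$, whose variances sum to at most $\nu^2$ along each row and column. Then its norm is $O(\nu+b\sqrt{\log d})$, in expectation and with probability $1-O(d^{-2})$. We apply this separately to upper and lower triangular parts.

**(T)** (Tropp, 2012.) Consider a sum of independent positive semidefinite matrices of size at most $d$ and norm at most $b$, and suppose that its mean has norm at most $a$. For $0<\delta\le1$, its norm exceeds $(1+\delta)a$ with probability at most $d\,e^{-\delta^2a/(3b)}$.

Let $\Gamma$ be the symmetric adjacency matrix of the kept pairs, and let $V_i$ be the set of neighbors of $i$. Put

$$P=\Gamma/k,\qquad \Pi=\mathbf 1\mathbf 1^\top/d,\qquad \rho=\frac{\bar w}{1-s}<1,\qquad F^0=\frac{G-sI}{1-s}.$$

All degrees are $O(k)$, and (N) gives $\|F^0-\rho\Pi\|+\|P-2\Pi\|\lesssim k^{-1/2}$. In particular $G\in\mathcal G$, and $F=L^{-1/2}F^0L^{1/2}$.

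Expand $P^n$ using $P=2\Pi+(P-2\Pi)$. Both summands have bounded absolute row and column sums, so every term containing $\Pi$ has entries $O(1/d)$. Thus, for fixed $n$,

$$\|P^n\|_\infty\lesssim k^{-n/2}+d^{-1}. \tag{4}$$

**The intensities are bounded.** The vector $x=F^0\mathbf 1$ has bounded entries and satisfies $\|x-\rho\mathbf 1\|^2\lesssim d/k$. Fix $\delta>0$ with $\rho+2\delta<1$. The set $\{j\ne i:x_j-F^0_{ji}>\rho+\delta\}$ has size $O(d/k)$ and is independent of the pairs containing $i$. The number of parents of $i$ in it is conditionally binomial with bounded mean, so it is $o(\log d)$ for all $i$. Hence $F^0x\le(\rho+\delta)x+o(1)\mathbf 1$, and

$$F^0(x+\delta\mathbf 1)\le(\rho+2\delta)(x+\delta\mathbf 1).$$

Summing the Neumann series shows that $\Lambda$ is bounded above. It is bounded below by $\mu$.

It follows that the nonzero entries of $F$ are of order $1/k$, that $F\lesssim P$, and that $\|F^n\|\lesssim r^n$ for some fixed $r<1$.

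Now expand $\Sigma$ and $\Sigma^5$ into words in $F$ and $F^\top$. There are polynomially many words of length $n$, and each is a product of at most ten powers. For $n\ge6$, separate the first three and the last three letters. By Cauchy–Schwarz and (4) for $P^6$, the entries of the word are $O(r^n(k^{-3}+d^{-1}))$. Hence, entrywise,

$$\Sigma=\sum_{a+b\le5}F^a(F^\top)^b+O(k^{-3}+d^{-1}),\qquad \Sigma^5\lesssim\sum_{n=0}^5P^n+k^{-3}+d^{-1}. \tag{5}$$

**Nodes with one parent.** Their expected number is $(d-1)k(1-k/d)^{d-2}\to e^{-\gamma}$. For finite $\gamma$, any $n$ given nodes all have exactly one parent with probability $(1+o(1))(ke^{-k})^n$. Indeed, their edges from outside are independent, and edges among them contribute a lower-order term. By the method of moments, the count is asymptotically Poisson with mean $e^{-\gamma}$.

If such a node exists, Theorem 2.1(a) shows that the network is not rigid. It remains to prove rigidity otherwise. Passing to subsequences, we treat two ranges of $k$ separately.

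#### 4.5.2 The range $k\le d^{1/100}$

No set of at most ten nodes spans more edges than nodes, since the expected number of such sets is $O(k^{11}/d)$. Ignoring directions, each node therefore lies on at most one cycle of length at most four, and any two nodes are joined by at most two paths of length three. Moreover, every node on such a short cycle has at least three parents, since the expected number of exceptions is $O(k^6e^{-k})$.

Suppose that no node has exactly one parent. Then every edge $p\to i$ has a witness $m$ that is not adjacent to $p$ and shares with $p$ no neighbor except $i$. For this witness,

$$P_{pm}=0,\qquad (P^2)_{pm}=k^{-2},\qquad (P^n)_{pm}\lesssim k^{-5/2}\quad(n=3,4,5).$$

For $n=3$ this follows by counting paths, and for $n=5$ it is (4). For $n=4$, write $(P^4)_{pm}=k^{-1}\sum_{j\in V_p}(P^3)_{jm}$, and use (4) for $j=i$ and the path count for $j\neq i$.

Since $F_{pi}=F_{mi}=0$, the terms with $a+b\le2$ in (5) do not contribute to $\Sigma_{pm}$. So $\Sigma_{pm}\lesssim k^{-5/2}$ and $(\Sigma^5)_{pm}\lesssim k^{-2}$. Theorem 2.2 applies with $\varepsilon=O(k^{-1/2})$ and $M=O(1)$.

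#### 4.5.3 The range $k\ge d^{1/100}$

Put

$$\eta=\sqrt{\frac{\log d}{k}},\qquad y=k\sqrt{\frac{\log d}{d}}+\log d .$$

The hypotheses give $y\eta\to0$. By Bernstein's inequality, all in- and out-degrees are $k(1+O(\eta))$, and the row and column sums of $F^0$ are $\rho+O(\eta)$. Also, any two nodes have $O(k^2/d+\log d)$ common neighbors.

Therefore $\Lambda_i/\Lambda_j=1+O(\eta)$ and $F_{ij}=F^0_{ij}(1+O(\eta))$. The matrix $W=F-\rho\Pi$ satisfies $\|W\|\lesssim\eta$ and $\|W\mathbf 1\|_\infty\lesssim\eta$.

Let $\Omega$ be the indicator matrix of distinct non-adjacent pairs. With $\widetilde\Gamma=\Gamma-\mathbb E\Gamma$,

$$\Omega=(1-q)(\mathbf 1\mathbf 1^\top-I)-\widetilde\Gamma,\qquad\|\widetilde\Gamma\|\lesssim\sqrt k. \tag{6}$$

We will show that positivity prevents a competitor from changing $F^\top F$ much on non-adjacent pairs, whereas randomness forces it to do so. Below, $A_c$ denotes row $c$ of a matrix $A$, written as a column.

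**Step 1: a priori bounds.** Call a matrix $Q$ *diffuse* if its entries are $O(1/k)$, its absolute row and column sums are $O(1)$, and $\sum_{j\in V_i}|Q_{cj}|=o(1)$ for all $c\ne i$. For such $Q$ and any matrix $E$,

$$\|E^\top Q\|_1\lesssim\|E\|_1,\qquad \|\Gamma\odot (E^\top Q)\|_1\le o(\|E\|_1)+O\Big(\sum_i|E_{ii}|\Big). \tag{7}$$

The matrix $\Sigma-I$ is diffuse. Its row sums are bounded because the row and column sums of $F$ are $\rho+o(1)$. The other two properties follow from (5) and the identity $\sum_{j\in V_i}(P^n)_{cj}=k(P^{n+1})_{ci}$. The right side is $o(1)$, by the common-neighbor bound for $n=1$ and by (4) for $n\ge2$.

Let $B'=I-F'$ be a competitor. We have $(B'_{jj})^2\le(B^\top B)_{jj}$ and $1\le B'_{jj}X'_{jj}\le B'_{jj}\sqrt{\Sigma_{jj}}$, so $F'_{jj}=O(1/k)$. The inequality $B'\Sigma=X'^\top\ge0$ then gives $0\le F'_{ij}\le2\Sigma_{ij}$ for $i\ne j$. Thus both $F$ and $F'$ are diffuse.

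Put $\Delta=F'-F$. The equation $B'^\top B'=B^\top B$ reads

$$S:=\Delta+\Delta^\top=F'^\top F'-F^\top F=\Delta^\top F'+F^\top\Delta .$$

Positivity gives $\Omega\odot\Delta\ge0$. Define

$$\theta=\|\Delta\|_1,\quad \sigma=\|\Omega\odot S\|_1,\quad A=\Gamma\odot\Delta,\quad E=\Delta-A,\quad S^*=A^\top F+F^\top A+A^\top A .$$

Our goal is $\theta=0$. The last expression for $S$ gives $\sum_i|S_{ii}|\lesssim\theta/k$, and hence $\|E\|_1\lesssim\sigma+\theta/k$. Since $S-S^*=E^\top F'+(F+A)^\top E$, inequality (7) yields

$$\|S-S^*\|_1\lesssim\sigma+\frac\theta k,\qquad \|\Gamma\odot(S-S^*)\|_1\le o(\sigma)+O\Big(\frac\theta k\Big),\qquad \|\Gamma\odot S\|_1=o(\theta). \tag{8}$$

**Step 2: proof that $\sigma\lesssim\eta\theta$.** Let $x=\mathbf 1+u+e$, with $\|x\|_\infty\lesssim1$ and $\|u\|_\infty\lesssim\eta$. We first show that

$$x^\top(\Omega\odot S)x=(1-q)\,x^\top Sx+O(\eta\theta+\eta\|e\|^2)+o(\sigma). \tag{9}$$

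By (6), (8) and the bound on the diagonal of $S$, it suffices to bound

$$x^\top(\widetilde\Gamma\odot S^*)x=\sum_c(A_c\odot x)^\top\,\widetilde\Gamma\,\big((2F_c+A_c)\odot x\big).$$

Conditioning on the pairs containing $c$ and applying Bernstein's inequality gives $(\widetilde\Gamma F^0_c)_i=O(\eta)$ for $i\ne c$. The same bound holds with $F_c\odot(\mathbf 1+u)$ in place of $F^0_c$, since these vectors differ by $O(\eta)$ in $\ell^1$. As $A_{cc}=0$, this part of the sum is $O(\eta\theta)$. The remaining part is at most a constant times

$$\sqrt k\sum_c\big(\|A_c\|^2+\|F_c\odot e\|^2\big)\lesssim\frac{\theta+\|e\|^2}{\sqrt k}.$$

This proves (9).

We apply (9) to a Perron vector of the competitor. Since $F'$ is nonnegative off the diagonal, $F'v=\rho'v$ for some real $\rho'$ and some nonzero $v\ge0$. We have $\rho'<1$ because $X'\ge0$. For each $j$, the inequality $\Omega\odot S\ge0$ gives

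$$\sum_cF'_{cj}\sum_i\Omega_{ij}F'_{ci}\ \ge\ \sum_cF_{cj}\sum_i\Omega_{ij}F_{ci}=\rho^2-o(1).$$

The inner sums on the left are bounded, and $F'_{jj}=O(1/k)$. So all column sums of $F'$, and hence $\rho'$, are bounded below by a positive constant. Normalize $v$ by $\rho\Pi v=\rho'\mathbf 1$.

By Step 1, $v\lesssim(\Sigma-I)v$, so $v\lesssim(\Sigma-I)^{300}v$. The matrix $\Sigma-I$ is within $O(\eta)$ in norm of a fixed multiple of $\Pi$, and $\eta^{300}=o(1/d)$. The argument for (4) shows that $(\Sigma-I)^{300}$ has entries $O(1/d)$. Hence $\|v\|_\infty\lesssim1$.

The eigenvector equation reads $(\rho'I-W)(v-\mathbf 1)=W\mathbf 1+\Delta v$. Thus $v=\mathbf 1+u+e$, where

$$u=\sum_{n\ge1}(W/\rho')^n\mathbf 1,\qquad e=(\rho'I-W)^{-1}\Delta v .$$

Clearly $\|e\|\lesssim\|\Delta v\|$. Also $\|u\|_\infty\lesssim\eta$. For $n\le300$ this uses the bound on $W\mathbf 1$ and the bounded absolute row sums of $W$. For $n>300$ it uses $\|W^n\mathbf 1\|_\infty\le\sqrt d\,\|W\|^n$.

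Since $B=B'+\Delta$, the identity $\|Bv\|=\|B'v\|$ becomes

$$(1-\rho')\,v^\top Sv=-\|\Delta v\|^2 .$$

On the other hand, $v^\top(\Omega\odot S)v\ge0$. So (9) with $x=v$ gives $\|\Delta v\|^2\le O(\eta\theta)+o(\sigma)$. The same bound holds for $\|\Delta\mathbf 1\|^2$, because $\|\Delta e\|\lesssim\|\Delta v\|$ and $\|\Delta u\|^2\le\|\Delta u\|_\infty\|\Delta u\|_1\lesssim\eta^2\theta$.

Finally, $\|B\mathbf 1\|=\|B'\mathbf 1\|$ gives $2(B\mathbf 1)^\top\Delta\mathbf 1=\|\Delta\mathbf 1\|^2$. Therefore

$$(1-\rho)\,\mathbf 1^\top S\mathbf 1=\|\Delta\mathbf 1\|^2+O(\eta\theta).$$

Now (9) with $x=\mathbf 1$ yields $\sigma\le O(\eta\theta)+o(\sigma)$, as required.

**Step 3: a test matrix.** Let $z_{cj}=\Gamma_{cj}-q$ if the pair $\{c,j\}$, kept or not, is directed from $j$ to $c$. Let $z_{cj}=0$ otherwise. Given the directions, these entries are independent and centered. Let $Y$ be the off-diagonal part of $z^\top z$, and let $Y^\circ=\Omega\odot Y$. Bernstein's inequality gives $\|Y\|_\infty\lesssim y$. We claim that, for every node $c$,

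$$(Y^\circ F_c)_i=\rho\,\mathbf 1_{i\in\mathrm{pa}(c)}+o(1)\qquad\text{for } i\in V_c, \tag{10}$$

$$h^\top Y^\circ h\le\Big(\sum_{j\in\mathrm{pa}(c)}h_j\Big)^2+o(k)\,\|h\|^2\qquad\text{for all } h\text{ supported on }V_c. \tag{11}$$

*Proof of (10).* Replacing $F_c$ by $F^0_c$ costs $O(y\eta)=o(1)$ and leaves $\sum_{l,j}z_{li}z_{lj}\Omega_{ij}F^0_{cj}$. The terms with $l=c$ sum to $\rho\,\mathbf 1_{i\in\mathrm{pa}(c)}+o(1)$, by diffuseness.

For the other terms, condition on the directions, the weights and all pairs meeting $\{c,i\}$. We obtain a linear form in independent centered variables $z_{lj}$ of variance at most $q$. Its coefficients are $O(1/k)$, and their squares sum to $O(1)$. By Bernstein's inequality it is $O(\sqrt{q\log d}+\log d/k)=o(1)$.

*Proof of (11).* By (6), $Y^\circ=(1-q)Y-\widetilde\Gamma\odot Y$. We bound the second term by the usual random-subset decoupling. For a set $U$ of nodes, let $Y^U_{ij}=\sum_{l\in U}z_{li}z_{lj}$ for distinct $i,j\notin U$, and let its other entries be zero. Then $Y$ is eight times the average of $Y^U$ over all $U$. Moreover, $Y^U$ is independent of the restriction of $\widetilde\Gamma$ to the complement of $U$. So (N) gives

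$$\mathbb E\|\widetilde\Gamma\odot Y^U\|\lesssim\sqrt k\ \mathbb E\|Y^U\|_\infty\lesssim y\sqrt k=o(k).$$

By Markov's inequality, $\|\widetilde\Gamma\odot Y\|=o(k)$.

Next, write

$$h^\top Yh=(z_c^\top h)^2+\sum_{l\ne c}(z_l^\top h)^2-\sum_jh_j^2\sum_lz_{lj}^2 .$$

The first term is $(1-q)^2\big(\sum_{j\in\mathrm{pa}(c)}h_j\big)^2$. The subtracted term is at least $(1-o(1))k\|h\|^2$, by the bound on out-degrees.

For the middle term, condition on the directions and the pairs containing $c$. The restrictions to $V_c$ of the vectors $z_l$, $l\ne c$, are independent. Their covariance matrices sum to a diagonal matrix of norm at most $(1+o(1))k$. By the common-neighbor bound, their squared lengths are all at most some $b=O(k^2/d+\log d)=o(k/\log d)$. Apply (T) after replacing any longer vector by zero, which can only decrease the mean of the sum in the semidefinite order. The middle term is then at most $(1+o(1))k\|h\|^2$. This proves (11).

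**Step 4: proof that $\theta=0$.** Let $a_c^+$ and $a_c^-$ be the sums of the positive and negative parts of $\Delta_{cj}$ over $j\in\mathrm{pa}(c)$. Then $a_c^+\lesssim1$. Also $a_c^-\le\rho+o(1)$, since $F'_{cj}\ge0$.

There are no reciprocal edges, so $\Delta_{jc}\ge0$ for every edge $j\to c$. Hence

$$\Delta_{cj}^+\le|S_{cj}|,\qquad |\Delta_{cj}|+|\Delta_{jc}|=S_{cj}+2\Delta_{cj}^- .$$

By (8) and Step 2, it follows that $\sum_ca_c^+=o(\theta)$ and $\sum_ca_c^-=(\tfrac12+o(1))\theta$. Using (10), (11) and $\sum_c\|A_c\|^2\lesssim\theta/k$, we obtain

$$\begin{aligned}\operatorname{tr}(Y^\circ S^*)&=\sum_c\big(2A_c^\top Y^\circ F_c+A_c^\top Y^\circ A_c\big)\\&\le\sum_c\big[2\rho(a_c^+-a_c^-)+(a_c^+)^2+(a_c^-)^2\big]+o(\theta)\ \le\ -\Big(\frac\rho2-o(1)\Big)\theta .\end{aligned}$$

But $Y^\circ$ is supported on non-adjacent pairs, so (8) and Step 2 also give

$$|\operatorname{tr}(Y^\circ S^*)|\lesssim y\,\big(\sigma+\|S-S^*\|_1\big)\lesssim y\eta\,\theta=o(\theta).$$

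For large $d$ these two bounds force $\theta=0$, that is, $B'=B$. ∎

## 5 Conclusion

The integrated covariance is symmetric, but together with the nonnegativity of the kernels it can determine the direction and weight of every edge. For acyclic networks, and for random networks over nearly the whole range of densities, the only obstruction is an edge without a witness. The proofs establish uniqueness among all M-matrix factors of $C^{-1}$. They therefore also apply to stable linear structural equation models with nonnegative coefficients and unknown noise variances.

Three questions remain open. We have no exact criterion for arbitrary cyclic networks. We do not know whether Theorem 3.1 extends to a constant edge density, or to dense networks with reciprocal edges. Finally, we give no efficient algorithm in the presence of feedback. In the rigid acyclic case, the ordering algorithm of Lodhia et al. (2023) yields a triangular M-matrix factor, and Theorem 2.1 shows that it is the true one.
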